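# Random Information Bases in Dynamic Robust Optimization with Ellipsoidal Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

An affine policy has one parameter for each pair of a decision and an uncertain quantity, which makes it too large for many dynamic robust problems. We show that this size can be avoided in continuous linear problems whose right-hand sides range over a block-ellipsoidal set. Such a problem reduces to polylogarithmically many problems with polylogarithmically many uncertain parameters per block, obtained by drawing directions at random. The result is a nonlinear decision rule that is feasible on the whole uncertainty set. Its cost matches, within a chosen tolerance, that of the best affine policy for the set enlarged by $1+\epsilon$. The bounds are polynomial in $1/\epsilon$, polylogarithmic in the numbers of constraints and blocks and in a conditioning parameter, and independent of the block dimensions. For single-commodity directed network design under a product of balls, with capacity and nominal shipping costs and polynomial bounds on data and flows, the running time is almost linear in the input size, times a polynomial in $1/\epsilon$ and the number of blocks. Finally, we show that a symmetric uncertainty set admits a comparable instance-independent compression only if it is close to an ellipsoid.

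**Keywords:** robust optimization, affine policy, information basis, random projection, network design

## 1 Introduction

In dynamic robust optimization, decisions are revised as uncertain data arrive, and the constraints must hold in every scenario. We study the linear model

$$\min_{y(\cdot)}\ \langle a,y(0)\rangle\quad\text{s.t.}\quad Ay(\xi)\ge b+C\xi,\quad\forall\xi\in\Xi, \tag{1}$$

with $m$ decisions, $k$ constraints and $n$ uncertain parameters. An information filter specifies which parameters each decision may observe. A worst-case objective fits (1) through an epigraph variable that observes nothing.

Constant policies keep (1) as small as the nominal problem, but they cannot react. Affine policies $y(\xi)=x+P\xi$ [4] can react, at the price of up to $mn$ further variables. Wei and Zhang [23] seek a family between the two, using the notion of an information basis from [3]. They restrict $P$ to the span of a few matrices generated from dual solutions, aiming for affine performance at the cost of random generation. Their motivating open problem is resilient supply network design, where $\nu$ nodes and $\tau$ stages lead to about $\nu^4\tau^2$ parameters.

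Their analysis concerns polyhedral sets, and its contraction factors depend on the instance or on a distribution of instances. It therefore gives no dimension-free bound on the basis size. In their experiments, random bases of the policy space perform poorly. We place the random basis in the *uncertainty* space, and find the following.

> *Under ellipsoidal right-hand-side uncertainty, polylogarithmically many random directions per information block suffice to compete with all affine policies, up to a factor $1+\epsilon$ in the radius. For single-commodity network design, this leads to an almost-linear running time.*

We first review the two relevant ways of reducing such problems.

### 1.1 Reducing the Size of Affine Policy Problems

#### 1.1.1 Structured Policies

Lu and Sturt [18] prove that production-inventory problems with box uncertainty have sparse optimal affine policies. El Housni and Goyal [12] exploit the structure of covering problems under budgeted uncertainty. In network design, two-stage models and affine routing are studied in [2, 20], and the standard affine formulation has one flow for each uncertain parameter. Almost-linear algorithms exist for one deterministic commodity [9]. For $n$ commodities on a directed graph, Chen, Graur and Sidford [7] obtain time $m^{1+o(1)}n/\epsilon$. That bound retains the factor $n$, and it does not cover the constraint needed here, in which one flow must dominate the norm of others.

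#### 1.1.2 Sketching and Sampling

The Johnson–Lindenstrauss lemma [15] has been used to shrink linear, semidefinite and least-squares problems [5, 19, 22]. Those guarantees involve norms of solutions or Gaussian widths. The same lemma estimates the row norms of implicit dense matrices [21], and related sketches are used in oblivious routing [13]. Standard bounds for the scenario approach grow with the number of decisions [6]. Chumpitaz-Flores et al. [10] select uncertainty directions greedily for static problems and certify the loss afterwards.

Our main difficulty is that the solution of a sketched problem depends on the sketch, and sketches can fail on such inputs [14]. We overcome this by averaging solutions under upper bounds that shrink from phase to phase. Repeatedly refined overestimates were used for a different purpose in [11].

### 1.2 Contributions

- **Dimension reduction (Part 1).** For block-ellipsoidal sets, we reduce (1) to $O(L^2/\epsilon^2)$ problems with $O(L^3/\epsilon^2)$ uncertain parameters per block (Theorem 1). Here $L$ is logarithmic in the numbers of constraints and blocks, a conditioning bound, $1/\epsilon$ and the inverse failure probability. The output competes with the best affine policy for $(1+\epsilon)\Xi$. The algorithm reads $C$ only through Gaussian samples (Corollary 1).
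- **Network design (Part 2).** For directed single-commodity networks with $m$ arcs and $\tau$ blocks, we obtain time $(m+\operatorname{nnz}C)^{1+o(1)}\operatorname{poly}(\tau/\epsilon)$ (Theorem 2). The uncertainty set is a product of balls, costs are charged on capacities and nominal flows, and data and flows are polynomially bounded.
- **Limits.** For any symmetric convex set, the best loss in radius achievable by an instance-independent sketch of dimension $r$ lies between $d/\sqrt r$ and $2d$. Here $d$ is the distance of the set to an ellipsoid, $k>n^2$, and $r$ is at least of order $\log k$ (Theorem 3). For the $\ell_1$ ball, subquadratic approximation in general sparse problems would refute the Strong Exponential Time Hypothesis (Proposition 4).

Section 2 reformulates the problem in terms of safety margins. Sections 3 and 4 give the reduction and its analysis. Section 5 treats networks, Section 6 treats other uncertainty sets, and Section 7 concludes.

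## 2 Preliminaries

### 2.1 Notation

The norm $\|\cdot\|$ is Euclidean. Inequalities and minima between arrays are entrywise. We write $Z_{t,i}$ for row $i$ of a matrix $Z_t$, and $\operatorname{nnz}C$ for the number of nonzero entries of $C$. Running times count real arithmetic operations.

A *Gaussian sketch* is a matrix $G$ with $r$ columns and independent $N(0,1/r)$ entries. We use the following standard bounds for a unit vector $q$:

$$\Pr[\|G^\intercal q\|>1+s]\le e^{-rs^2/2}\ \ (s>0),\qquad \Pr\big[\,|\|G^\intercal q\|^2-1|>s\big]\le 2e^{-rs^2/8}\ \ (0<s<1). \tag{2}$$

### 2.2 Problem Setting

Split $\xi=(\xi_1,\dots,\xi_\tau)$ and $C=[C_1,\dots,C_\tau]$ into blocks. The filter is given by sets $I_t\subseteq[m]$, where $I_t$ contains the decisions that may observe $\xi_t$. Every entry-wise filter has this form after grouping parameters with the same observers. The time-dependent and Markovian filters of [23] need one block per stage.

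We call $\Xi$ *block-ellipsoidal* if

$$\Xi=\{\xi\mid(\|\xi_1\|,\dots,\|\xi_\tau\|)\in\Lambda\}$$

for a compact, convex, down-closed set $\Lambda\subseteq\mathbb R^\tau_+$. This includes one ball for the whole horizon and one ball per stage. The shapes of the ellipsoids are absorbed into $C$. We assume this form through Section 5, and put $h(s)=\max_{\lambda\in\Lambda}\langle\lambda,s\rangle$.

We assume that the nominal problem, with $\xi=0$, has a finite optimum. Let $z(\rho)$ be the infimum of (1) over filtered affine policies when $\Xi$ is replaced by $\rho\Xi$.

### 2.3 Margins and the Induced Policy Family

Let $\mathcal L_t=\{Ap\mid\operatorname{supp}p\subseteq I_t\}$. An affine response $P_t$ to block $t$ leaves the residual $Z_t=C_t-AP_t$. Only the row norms of this residual matter for feasibility.

**Definition 1 (Margins).** The set $\mathcal K$ consists of all $v\in\mathbb R_+^{k\times\tau}$ for which there are matrices $Z_t$ such that

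$$\text{the columns of }Z_t-C_t\text{ lie in }\mathcal L_t,\qquad \|Z_{t,i}\|\le v_{it}\quad\forall i,t.$$

For $G=(G_1,\dots,G_\tau)$, the set $\mathcal K^G$ is defined in the same way with $C_tG_t$ in place of $C_t$. A vector $x$ *supports* $v\ge0$ if $(Ax-b)_i\ge h(v_{i1},\dots,v_{i\tau})$ for all $i$. The set of such pairs $(x,v)$ is denoted by $\mathcal Q$.

The sets $\mathcal Q$ and $\mathcal K$ are convex, and $\mathcal K$ is closed and up-closed. Replacing $C$ by $\rho C$ replaces $\mathcal K$ by $\rho\mathcal K$. Also $\rho\mathcal K\subseteq\rho'\mathcal K$ whenever $0<\rho'\le\rho$.

**Proposition 1.** *For $\rho>0$, $z(\rho)=\inf\{\langle a,x\rangle\mid(x,v)\in\mathcal Q,\ v\in\rho\mathcal K\}$.*

*Proof.* The policy $x+\sum_tP_t\xi_t$ satisfies constraint $i$ on $\rho\Xi$ exactly when

$$(Ax-b)_i\ge\max_{\xi\in\rho\Xi}\sum_t\langle Z_{t,i},\xi_t\rangle=h(\rho\|Z_{1,i}\|,\dots,\rho\|Z_{\tau,i}\|).$$

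The claim follows because $h$ is nondecreasing. □

A pair $(x,v)$ has only $m+k\tau$ entries, and it already determines an implementable policy.

**Definition 2 (Margin-Induced Policy).** Given $(x,v)\in\mathcal Q$ with $v\in\mathcal K$, let $p_t(\xi_t)$ solve the linear program

$$\min_{p,\ \lambda\ge0}\ \lambda\quad\text{s.t.}\quad\operatorname{supp}p\subseteq I_t,\qquad|C_t\xi_t-Ap|_i\le\lambda v_{it}\quad\forall i, \tag{3}$$

with $p_t(0)=0$. The induced policy is $y(\xi)=x+\sum_tp_t(\xi_t)$.

**Proposition 2.** *The induced policy is well defined, respects the filter, is feasible on $\Xi$, and has cost $\langle a,x\rangle$.*

*Proof.* Write $Z_t=C_t-AP_t$ for the matrices in Definition 1. Then $p=P_t\xi_t$ and $\lambda=\|\xi_t\|$ are feasible in (3). The vector $p_t$ depends only on $\xi_t$ and is supported on $I_t$. For $\xi\in\Xi$,

$$\sum_t(C_t\xi_t-Ap_t)_i\le\sum_t\|\xi_t\|v_{it}\le(Ax-b)_i.\qquad\square$$

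The policy is generally nonlinear, and evaluating it takes one linear program of nominal size per block. It remains to find good margins without forming the matrices $P_t$.

## 3 Part 1 Algorithm: Designing Margins from Random Bases

Fix $\epsilon,\delta\in(0,1/2]$ and a cost tolerance $\zeta>0$. Our benchmark is $z^\star=z(1+\epsilon)$.

**Assumption 1.** We are given $(x^\circ,v^\circ)\in\mathcal Q$ and $W\ge2$ with $\langle a,x^\circ\rangle\le z^\star+W\zeta$. The infimum defining $z^\star$ in Proposition 1 is attained at a pair $(x^\star,v^\star)$ with $v^\star\le Wv^\circ$.

The reference pair need not be robustly feasible, and only $\log W$ enters our bounds. For example, suppose $B\ge z^\star$ and the margins supported at cost at most $B$ form a bounded set. Let $v^\circ$ maximize $\sum\log v_{it}$ over that set, omitting coordinates that vanish identically. Its optimality condition gives $v^\star\le k\tau v^\circ$. This computation does not involve $C$.

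Set $L=\lceil\log_2(k\tau W/(\epsilon\delta))\rceil$ and

$$\theta=\frac{\epsilon}{16},\qquad\eta=\frac{\epsilon}{16L},\qquad\omega=2^{-4L},\qquad r=\Big\lceil\frac{16L}{\eta^2}\Big\rceil,\qquad N=\Big\lceil\frac{2L}{\theta^2}\Big\rceil.$$

A *random information basis* is a tuple $G=(G_1,\dots,G_\tau)$ of independent Gaussian sketches with $r$ columns.

**Definition 3 (Sketched Problem).** For a radius $\rho$ and an *envelope* $u\in\mathbb R_+^{k\times\tau}$, let

$$\Pi(G,\rho,u):\qquad\min\{\langle a,x\rangle\mid(x,v)\in\mathcal Q,\ v\le u,\ v\in\rho\mathcal K^G\}.$$

An *approximate solution* is a pair $(x,v)\in\mathcal Q$ with $v\le u$ and $v\in(1-\eta)\rho\mathcal K^G$ whose cost exceeds this minimum by at most $\zeta/(2L)$.

This is an affine policy problem with $r$ uncertain parameters per block and upper bounds on its margins. We use any deterministic solver that returns an approximate solution whenever the minimum is at most $z^\star+\zeta$.

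**Algorithm 1: Shrinking Envelope Algorithm.**

1. Set $u^0=Wv^\circ$ and $\rho_0=1+\epsilon$.
2. For $j=1,\dots,L$:
   - Draw $N$ independent bases $G$, and approximately solve $\Pi(G,(1-\eta)\rho_{j-1},u^{j-1})$ for each.
   - Let $(\hat x^j,\hat v^j)$ be the average of the $N$ solutions.
   - Set $u^j=\min\{u^0,\ \hat v^j+\theta u^{j-1}+\omega v^\circ\}$ and $\rho_j=(1-\eta)^5\rho_{j-1}$.
3. With $S=3\omega+\sum_{j=1}^L\theta^{L-j}$, return
$$(x,v)=\frac1S\Big(3\omega(x^\circ,v^\circ)+\sum_{j=1}^L\theta^{L-j}(\hat x^j,\hat v^j)\Big).$$

The design rests on two facts proved below. The *expected* solution of a sketched problem is nearly feasible for the original problem. A small sample estimates this expectation up to a fraction $\theta$ of the envelope. Each phase thus multiplies the error inherited from earlier phases by $\theta$.

## 4 Algorithm Analysis

### 4.1 A Random Basis Preserves the Value

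**Lemma 1.** *Fix $v\in\rho\mathcal K$ and $s>0$. With probability at least $1-k\tau e^{-rs^2/2}$, we have $v\in\frac{\rho}{1+s}\mathcal K^G$.*

*Proof.* Let $Z_t$ certify $v\in\rho\mathcal K$. The columns of $Z_tG_t-\rho C_tG_t$ lie in $\mathcal L_t$. Apply (2) to each of the $k\tau$ rows $Z_{t,i}$. □

Sketching a dual certificate gives a bound in the other direction. Let $z^G=\inf\{\langle a,x\rangle\mid(x,v)\in\mathcal Q,\ v\in\mathcal K^G\}$.

**Proposition 3.** *For every $r$, and without Assumption 1,*

$$\Pr\big[z(1-\epsilon)\le z^G\le z(1+\epsilon)\big]\ge1-5k\tau e^{-r\epsilon^2/32}.$$

*Proof.* For each $B>z(1+\epsilon)$, Lemma 1 gives $\Pr[z^G>B]\le k\tau e^{-r\epsilon^2/2}$.

Now fix $B<z(1-\epsilon)$, and let $\mathcal S$ be the set of margins supported at cost at most $B$. We may assume it is nonempty. It is closed, convex and down-closed, so it is the product of a compact set in some coordinates and an orthant in the others. The projection of $\mathcal K$ onto the former coordinates is closed, since it is obtained by deleting rows in Definition 1. As $\mathcal S$ misses $(1-\epsilon)\mathcal K$, strict separation gives $\mu\ge0$ with

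$$\sup_{v\in\mathcal S}\langle\mu,v\rangle<(1-\epsilon)\phi,\qquad\phi:=\min_{v\in\mathcal K}\langle\mu,v\rangle.$$

Let the residuals $Z_t$ attain $\phi=\sum_{i,t}\mu_{it}\|Z_{t,i}\|$. By optimality, there are matrices $V_t$ whose columns are orthogonal to $\mathcal L_t$ and whose rows satisfy $\|V_{t,i}\|\le\mu_{it}$. Moreover, $V_{t,i}=\mu_{it}Z_{t,i}/\|Z_{t,i}\|$ whenever $Z_{t,i}\ne0$.

Except with probability $4k\tau e^{-r\epsilon^2/32}$, the sketch preserves all squared row norms of the $Z_t$ and $V_t$ within factors $1\pm\epsilon/2$. If $Z'_t$ certifies $v\in\mathcal K^G$, then

$$(1+\tfrac\epsilon2)\langle\mu,v\rangle\ge\sum_t\langle V_tG_t,Z'_t\rangle=\sum_t\langle V_tG_t,Z_tG_t\rangle\ge(1-\tfrac\epsilon2)\phi.$$

Thus $v\notin\mathcal S$, and so $z^G\ge B$. Take monotone limits in $B$ in both bounds. □

This proposition concerns the value only. It does not make the minimizer of the sketched problem feasible for $\Xi$.

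### 4.2 Averaging Restores Feasibility

Put $\gamma=e^{-r\eta^2/2}$, with $r$ and $\eta$ as in Section 3.

**Lemma 2.** *Let $\mathcal E$ be an event of probability at least $1-\eta^2/3$. Suppose a measurable function $v(G)$ satisfies $v(G)\in\rho\mathcal K^G$ and $v(G)\le u$ on $\mathcal E$. Then $\bar v=\mathbb E[v(G)\mid\mathcal E]$ satisfies*

$$\bar v+\gamma u\in(1-\eta)^2\rho\,\mathcal K.$$

*Proof.* Fix $t$. On $\mathcal E$, let $Z(G)$ be the residual of least Frobenius norm that certifies $v(G)\in\rho\mathcal K^G$ for block $t$. Define

$$\Sigma=\mathbb E[1_{\mathcal E}G_tG_t^\intercal],\qquad Y=\mathbb E[1_{\mathcal E}Z(G)G_t^\intercal].$$

For a unit vector $q$, we have $\mathbb E\|G_t^\intercal q\|^2=1$ and $\mathbb E\|G_t^\intercal q\|^4\le3$. By Cauchy–Schwarz,

$$1-q^\intercal\Sigma q=\mathbb E[1_{\mathcal E^c}\|G_t^\intercal q\|^2]\le\eta.$$

Hence $\Sigma^{-1}$ has operator norm at most $1/(1-\eta)$.

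The columns of $Z(G)-\rho C_tG_t$ lie in $\mathcal L_t$. Multiplying on the right and taking expectations preserve this property. Therefore the columns of $Y\Sigma^{-1}-\rho C_t$ lie in $\mathcal L_t$.

It remains to bound the rows. By (2) and $r\eta\ge1$,

$$\mathbb E(\|G_t^\intercal q\|-1-\eta)_+\le\int_\eta^\infty e^{-rs^2/2}\,ds\le\gamma.$$

Consequently, for every unit $q$,

$$|(Yq)_i|\le\mathbb E\big[1_{\mathcal E}\,v_{it}(G)\|G_t^\intercal q\|\big]\le(1+\eta)\bar v_{it}+\gamma u_{it}.$$

Row $i$ of $Y\Sigma^{-1}$ thus has norm at most $\frac{1+\eta}{1-\eta}(\bar v_{it}+\gamma u_{it})$. Finally, $\frac{1-\eta}{1+\eta}\ge(1-\eta)^2$. □

The averaged margins are again those of an affine policy for the unsketched problem. Lemma 1 therefore applies to them in the next phase.

### 4.3 Convergence of the Envelopes

**Theorem 1.** *Let $\Xi$ be block-ellipsoidal, and let Assumption 1 hold. Algorithm 1 solves $O(L^2/\epsilon^2)$ sketched problems in $L$ parallel rounds, each with $O(L^3/\epsilon^2)$ uncertain parameters per block. With probability at least $1-\delta$, its output satisfies*

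$$(x,v)\in\mathcal Q,\qquad v\in\mathcal K,\qquad\langle a,x\rangle\le z(1+\epsilon)+\zeta.$$

*In particular, the induced policy is feasible for every $\xi\in\Xi$, and $x$ is also the intercept of an affine policy feasible on $\Xi$.*

*Proof.* We have $L\ge3$, $\theta\le2^{-5}$ and $\gamma\le2^{-11L}$. Each of $W$, $1/\epsilon$ and $k\tau/\delta$ is at most $2^L$. It follows that

$$\max\{\gamma W,\ \theta^LW\}\le\omega\le\eta,\qquad(L+3)\omega W\le\tfrac12,\qquad k\tau\gamma\le\eta^2/3, \tag{4}$$

$$Lk\tau\big(N\gamma+e^{-2N\theta^2}\big)\le\delta. \tag{5}$$

Let $z_j=z^\star+j\zeta\,(1/(2L)+\omega W)$, so that $z_j\le z^\star+\zeta$ for $j\le L$. Call phase $j$ *successful* if two conditions hold:

- $(\hat x^j,\hat v^j)$ belongs to $\mathcal Q$ and has cost at most $z_j$.
- There is a witness $(x^j,w^j)\in\mathcal Q$ with

$$w^j\in\rho_j\mathcal K,\qquad w^j\le u^j,\qquad\langle a,x^j\rangle\le z_j. \tag{6}$$

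The witness is used only in the analysis. For $j=0$, the pair $(x^\star,v^\star)$ satisfies (6).

**Claim 1.** Given any history for which (6) holds at $j-1$, phase $j$ is successful except with probability $k\tau(N\gamma+e^{-2N\theta^2})$.

*Proof.* Let $\mathcal E$ be the event that $w^{j-1}\in(1-\eta)\rho_{j-1}\mathcal K^G$. By Lemma 1, $\Pr[\mathcal E^c]\le k\tau\gamma$. On $\mathcal E$, the old witness is feasible for the sketched problem. The solver therefore returns a pair in $\mathcal Q$ with

$$v(G)\le u^{j-1},\qquad v(G)\in(1-\eta)^2\rho_{j-1}\mathcal K^G,\qquad\langle a,x(G)\rangle\le z_{j-1}+\zeta/(2L).$$

Let $\bar v=\mathbb E[v(G)\mid\mathcal E]$. The margins supported at a given cost form a closed convex set, so some $\bar x$ supports $\bar v$ at cost at most $z_{j-1}+\zeta/(2L)$. Define

$$(x^j,w^j)=(1-\omega)(\bar x,\bar v)+\omega(x^\circ,v^\circ).$$

This pair lies in $\mathcal Q$ and has cost at most $z_j$. By (4), $\gamma u^{j-1}\le\gamma Wv^\circ\le\omega v^\circ$. Hence $w^j\ge(1-\eta)(\bar v+\gamma u^{j-1})$, and Lemma 2 gives

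$$w^j\in(1-\eta)^5\rho_{j-1}\mathcal K=\rho_j\mathcal K.$$

All $N$ sampled bases lie in $\mathcal E$ except with probability $Nk\tau\gamma$. In that case their average solution lies in $\mathcal Q$ and has cost at most $z_j$. Conditionally on this event, the returned margins are independent, lie between $0$ and $u^{j-1}$, and have mean $\bar v$. Hoeffding's inequality gives $\bar v\le\hat v^j+\theta u^{j-1}$ except with probability $k\tau e^{-2N\theta^2}$. Since also $w^j\le u^0$, we obtain $w^j\le u^j$. □

By (5), all phases are successful with probability at least $1-\delta$. Unrolling the envelope recursion gives

$$w^L\le u^L\le\sum_{j=1}^L\theta^{L-j}\hat v^j+(\theta^LW+2\omega)v^\circ\le Sv.$$

Thus $v\in(\rho_L/S)\mathcal K$. This set is contained in $\mathcal K$, because

$$S\le1+2\theta+3\omega\le1+\epsilon/4,\qquad\rho_L\ge(1+\epsilon)(1-5\epsilon/16)\ge1+\epsilon/2.$$

The output is a convex combination of points of $\mathcal Q$. By (4), its cost is at most $z_L+3\omega W\zeta\le z^\star+\zeta$. Propositions 1 and 2 give the last assertions. □

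### 4.4 Unknown Ellipsoids

The algorithm does not need to know the ellipsoids.

**Corollary 1.** *In the setting of Theorem 1, suppose $C$ is unknown and independent samples from $N(0,C_tC_t^\intercal)$ are available for each block. Then $O(L^5/\epsilon^4)$ samples per block suffice for the same guarantee. The resulting policy can be run from the observed disturbances $C_t\xi_t$ alone.*

*Proof.* Algorithm 1 uses $C_t$ only through the $LNr$ columns of the matrices $C_tG_t$. Each is such a sample divided by $\sqrt r$. Program (3) uses only $C_t\xi_t$. □

In high dimension, these samples span only a small subspace. The guarantee nevertheless covers the entire ellipsoid.

## 5 Part 2: An Almost-Linear Implementation for Networks

Consider a directed graph, possibly time-expanded, with $m$ arcs, no isolated nodes and incidence matrix $B$. Capacities $\sigma_e$ are bought in advance, and the arcs in $I_t$ may react to $\xi_t$:

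$$\min\ \sum_e\big(\pi_e\sigma_e+a_ey_e(0)\big)\quad\text{s.t.}\quad By(\xi)=b+C\xi,\quad0\le y(\xi)\le\sigma,\quad\forall\xi\in\Xi. \tag{7}$$

Here $\pi,a\ge0$, and $C$ has no zero columns. The set $\Xi$ is a product of balls. That is, for a partition $\mathcal T$ of $[\tau]$, we require $\sum_{t\in T}\|\xi_t\|^2\le1$ for each $T\in\mathcal T$. Thus $h(s)=\sum_{T}\|s_T\|$.

Transportation risks also fit (7). To impose an uncertain affine limit $y_e(\xi)\le c_e(\xi)$ on an arc $(i,j)$, redirect it to a new node with demand $c_e(\xi)$. Then reduce the demand at $j$ by $c_e(\xi)$, and add a free, fully adjustable slack arc from $j$ to the new node.

**Assumption 2.** For a known $U_0=m^{O(1)}$, the numbers $n$, $1/\epsilon$ and the absolute values of all data are at most $U_0$. We are given a flow $x^\circ$ with $Bx^\circ=b$ and entries in $[1/U_0,U_0]$. Some optimal affine policy for $(1+\epsilon)\Xi$ has nominal flows at most $U_0$.

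### 5.1 Flows Coupled by Norm Constraints

After sketching, (7) has only $1+r\tau$ commodities. We solve it by adapting the $\ell_1$ interior point method of [9]. In place of a barrier for the norm constraints, we use a soft, nonconvex penalty. It allows the commodities to be improved along single circulations.

For lengths $\ell>0$, write $\|\Delta\|_\ell=\sum_e\ell_e|\Delta_e|$. We use the dynamic minimum-ratio cycle solver of Chen, Kyng, Liu, Meierhans and Probst Gutenberg [8, Section 3], with flows maintained by dynamic trees as in [9].

**Fact 1.** *Consider a graph with at most $M$ arcs, a flow $y$, gradients $g_e$, lengths $\ell_e$, and parameters $\alpha_0,\beta\in(0,1]$. Assume that $|g_e|$, $\ell_e$, $1/\ell_e$, $1/\alpha_0$ and $1/\beta$ remain at most $M^{O(1)}$. There is a deterministic data structure, with quality $\chi=M^{-o(1)}\le1$, that supports two operations.*

- *Update: read the flow on an arc and reset its gradient and length.*
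- *Step: either certify that $\langle g,\Delta\rangle\ge-\alpha_0\|\Delta\|_\ell$ for every circulation $\Delta$, or add to $y$ a circulation with $\|\Delta\|_\ell\le\beta$ and $\langle g,\Delta\rangle\le-\chi\alpha_0\beta$. In the latter case, return a list containing every arc whose flow has moved by more than $\beta/\ell_e$ since its last Update.*

*Initialization takes time $M^{1+o(1)}$, and each operation takes amortized time $M^{o(1)}$. If listed arcs are always updated, then $s$ Steps list at most $sM^{o(1)}$ arcs in total.*

**Definition 4 (Coupled Flow Problem).** The variable $y$ is a real vector on the arcs of a graph, with prescribed node balances. We minimize $\langle c,y\rangle$ subject to constraints $\|q_i\|\le s_i$, under the following conditions.

1. Each $s_i$, and each of the at most $R$ entries of $q_i$, is a constant or a coordinate of $y$. No arc occurs twice in one constraint, and every arc occurs in some constraint.
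2. There are at most $M$ arcs and $M$ constraints. The arcs are partitioned into *bundles*, and each constraint involves one bundle. A bundle has at most $R$ arcs and $R$ constraints.
3. The cost $c\ge0$ is nonzero and is supported on arcs that occur as some $s_i$.
4. For some $U\ge3$, the inequalities $\|q_i\|\le2s_i$ for all $i$ imply $s_i\in[1/U,U]$ for all $i$.

**Lemma 3.** *Let $\eta_0\in(0,1]$, and suppose $R,U,1/\eta_0\le M^{O(1)}$. From a feasible point $y^0$ of a coupled flow problem, one can compute in time $M^{1+o(1)}\operatorname{poly}(R/\eta_0)$ a vector with the exact node balances, with $\|q_i\|\le(1+\eta_0)s_i$ for all $i$, and with cost at most $1+\eta_0$ times the optimum.*

*Proof.* Put $K=6M/\eta_0$, $Q=2M+(2K+4M)\log U$ and $p=(\log Q)/\eta_0$. Let $\psi(w)=\exp(p(\|w\|^2-1))$, which is convex. Write $w_i=q_i/s_i$, $\psi_i=\psi(w_i)$ and $\mu_i=1+\psi_i$. The potential is

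$$\Phi(y)=K\log\langle c,y\rangle+\sum_i(\psi_i-2\log s_i).$$

Its gradient is denoted by $g$, and the lengths are

$$\ell_e=\frac{Kc_e}{\langle c,y\rangle}+\sum_{i\,:\,e\text{ occurs in }i}\frac{\mu_i}{s_i}.$$

Call $y$ *safe* if it has the prescribed balances, $\|q_i\|\le2s_i$ for all $i$, and $\Phi(y)\le\Phi(y^0)$.

*Step 1: safe points are nearly feasible.* Between $y^0$ and a safe point, the cost and each $s_i$ change by a factor of at most $U^2$. Since $\psi_i\le1$ at $y^0$,

$$\sum_i\mu_i\le Q,\qquad\Phi(y)\ge\Phi(y^0)-Q. \tag{8}$$

In particular $\psi_i\le Q$, which means $\|w_i\|^2\le1+\eta_0$.

*Step 2: a suboptimal safe point has a good circulation.* Let $y^\star$ be optimal, and suppose $\langle c,y\rangle>(1+\eta_0)\langle c,y^\star\rangle$. Along $\Delta=y^\star-y$, the derivative of $w_i$ is $(s_i^\star/s_i)(w_i^\star-w_i)$. Convexity of $\psi$ and $\psi(w_i^\star)\le1$ bound the derivative of the $i$th summand of $\Phi$ by

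$$\frac{s_i^\star}{s_i}(1-\psi_i)+2-2\frac{s_i^\star}{s_i}=2-\mu_i\frac{s_i^\star}{s_i}.$$

The derivative of the cost term is at most $-K\eta_0/2=-3M$. With $X=\sum_i\mu_is_i^\star/s_i$, we obtain $\langle g,\Delta\rangle\le-(M+X)$. On the other hand,

$$\|\Delta\|_\ell\le2K+\sum_i\frac{\mu_i}{s_i}\Big(s_i+s_i^\star+\sqrt R\,(2s_i+s_i^\star)\Big)\le4\sqrt R\,(Q+X).$$

Since $Q\ge M$, it follows that

$$\langle g,\Delta\rangle\le-\alpha\|\Delta\|_\ell,\qquad\alpha:=\frac{M}{4\sqrt R\,Q}. \tag{9}$$

Note that $1/\alpha=O(\sqrt R\log U/\eta_0)$.

*Step 3: gradients and lengths are stable.* The values $g_e$ and $\ell_e$ depend only on the bundle of $e$ and on the scalar $F=\langle c,y\rangle$. Treat $F>0$ as a separate argument, and start from the bundle coordinates of a safe point. Suppose each coordinate moves by at most $\beta'/\ell_e$, and $F$ changes by a factor within $1\pm\beta'$.

Since $\ell_e\ge1/s_i$, each entry of $(s_i,q_i)$ moves by at most $\beta's_i$. For small $\beta'$, therefore, $w_i$ moves by $O(\sqrt R\beta')$ and $\psi_i$ changes by a factor $1\pm O(p\sqrt R\beta')$. The partial derivatives of the $i$th summand in $q_i$ and $s_i$ are

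$$\frac{2p\psi_iw_i}{s_i}\qquad\text{and}\qquad-\frac{2p\psi_i\|w_i\|^2+2}{s_i}.$$

Hence there is $H=O(p^2\sqrt R)$ such that, for $\beta'\le1/H$, the bundle still satisfies $\|q_i\|\le2s_i$, and each $g_e$ and $\ell_e$ changes by at most $H\beta'\ell_e$.

*Step 4: the iteration.* Use Fact 1 with $\alpha_0=\alpha/4$ and $\beta=\chi\alpha/(16H)$. Work in epochs of at most $M$ Steps. At the start of an epoch, record the cost $F$ and rebuild the data structure. Whenever an arc is listed, read its whole bundle and recompute that bundle's gradients and lengths using the recorded $F$. Denote the stored values by $\tilde g$ and $\tilde\ell$.

One Step changes the cost by at most $F\beta/K$, so the cost stays within $(1\pm\beta)F$ during the epoch. Along the segment traversed by a Step, each coordinate is within $2\beta/\tilde\ell_e$ of its last recorded value. Assume inductively that all earlier iterates are safe. Step 3 then shows that on this segment the inequalities $\|q_i\|\le2s_i$ hold, and

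$$|g_e-\tilde g_e|\le\tfrac{\chi\alpha}{8}\tilde\ell_e,\qquad|\ell_e-\tilde\ell_e|\le\tfrac{\chi\alpha}{8}\tilde\ell_e. \tag{10}$$

A Step that moves the flow thus lowers $\Phi$ by at least $\chi\alpha\beta/8$, and the new iterate is safe. By (8), there are at most

$$\frac{8Q}{\chi\alpha\beta}=M^{1+o(1)}\operatorname{poly}(R/\eta_0)$$

such Steps. At safe points, the gradients and lengths obey the polynomial bounds of Fact 1. Bundle updates and rebuilds therefore fit within the stated time.

Stop when a Step returns a certificate. If the cost exceeded $1+\eta_0$ times the optimum, then (9) and (10) would give a nonzero circulation with $\langle\tilde g,\Delta\rangle\le-\frac34\alpha\|\Delta\|_{\tilde\ell}$. This contradicts the certificate. Step 1 supplies the feasibility guarantee. □

### 5.2 Performance and Scalability

**Theorem 2.** *Consider the network design problem (7) under Assumption 2. A randomized algorithm runs in time*

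$$(m+\operatorname{nnz}C)^{1+o(1)}\operatorname{poly}(\tau/\epsilon)$$

*and returns capacities, a nominal flow and $m\tau$ margins. With probability at least $1-1/m$, the induced policy is feasible for every $\xi\in\Xi$ and has cost at most $(1+\epsilon)\,z(1+\epsilon)+\epsilon$.*

*Proof.* Give the balance constraints margin zero. The two inequalities of arc $e$ have opposite residuals, so we give them a common margin $v_{et}$. A nominal flow $x$ supports $v$ when $x_e\ge h(v_e)$, with capacities $\sigma_e=x_e+h(v_e)$. Its cost is

$$\sum_e\big((\pi_e+a_e)x_e+\pi_eh(v_e)\big).$$

Take $v^\circ_{et}=1/(\tau U_0)$, $\delta=1/(2m)$ and $\zeta=\epsilon(z^\star+1)/2$. The algorithm does not need to know $\zeta$. Assumption 1 holds with $W=m^{O(1)}$, so $L=O(\log m)$. All arc envelopes lie between $m^{-O(1)}$ and $m^{O(1)}$. Forming one sketch costs $O(r\operatorname{nnz}C)$.

By Theorem 1, it suffices to solve $\Pi(G,\rho,u)$ approximately when its value, denoted by $\mathrm{opt}$, is at most $z^\star+\zeta$. Any call that exceeds the time bound is aborted. The responses in such an instance are bounded by $u$. For fixed margins, the nominal problem is a minimum-cost flow with nonnegative costs and lower bounds. Taking a vertex solution shows that some optimum has polynomially bounded entries.

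*Construction.* For each arc $e$, add a parallel copy $e^+$ and a reversed copy $e^-$, both with the same filter as $e$. Form a disjoint union of graphs carrying the following variables.

- The nominal commodity has balance $b$. Each arc or copy $f$ is split into parallel arcs with flows $s_{fT}$, one for each $T\in\mathcal T$.
- For each $t$, there are $r$ commodities on $I_t$ and its copies, whose balances are the columns of $\rho C_tG_t$. Their flows on $f$ form $q_{ft}\in\mathbb R^r$, with $q_{ft}=0$ where the filter forbids a response.
- Each original arc $e$ and each $T$ have a loop with flow $s'_{eT}$, representing spare capacity.

Writing $q_{fT}=(q_{ft})_{t\in T}$, impose

$$\|q_{fT}\|\le s_{fT}\ \text{ on all arcs and copies},\qquad\|q_{eT}\|\le s'_{eT},\quad\|q_{et}\|\le u_{et}\ \text{ on original arcs}.$$

For every variable $s$ among the $s_{fT}$ and $s'_{eT}$, also impose $|2/U|\le s$ and $|s|\le U/2$. Charge $\pi_e+a_e$ on $s_{eT}$, charge $\pi_e$ on $s'_{eT}$, and charge a penalty $\Theta$ on the nominal flows of copies. All variables derived from one original arc form a bundle. This is a coupled flow problem with $R=O(r\tau)$ and $M=O(mr\tau)$.

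We choose a small $\nu=m^{-O(1)}$, then a sufficiently large $\Theta=m^{O(1)}$, and then a sufficiently large $U=m^{O(1)}$.

*Initial point.* On original arcs, set $q=0$ and $s=s'=1$. Route the remaining balances along spanning forests using the copies $e^+$. This is possible because the sketched problem is feasible. Then add one large constant to all $s_{e^+T}$ and $s_{e^-T}$, which preserves the balances. We obtain a feasible point whose slack variables are at least one. Its entries are polynomially bounded, independently of $\Theta$ and $U$.

Mix this point, with weight $2/U$, into an optimum of the sketched problem. The mixture satisfies all constraints. For large $U$, the coupled problem therefore has value at most $\mathrm{opt}+\nu$.

*Removing the copies.* Apply Lemma 3 with $\eta_0=\eta/4$. The resulting cost is at most $(1+\eta_0)(\mathrm{opt}+\nu)$. For large $\Theta$, the nominal flows on all copies thus sum to at most $\nu/2$. Merge the copies into their arcs:

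$$x_e=\sum_T(s_{eT}+s_{e^+T}-s_{e^-T}),\qquad\bar v_{et}=\frac{\|q_{et}+q_{e^+t}-q_{e^-t}\|}{1+2\eta_0}.$$

All balances remain exact, so $Bx=b$ and $\bar v\in\frac{\rho}{1+2\eta_0}\mathcal K^G$. Choosing $\nu\le\eta_0\min u_{et}$ gives $\bar v\le u$. Furthermore,

$$h(\bar v_e)\le\min\Big\{\sum_Ts_{eT},\ \sum_Ts'_{eT}\Big\}+\nu\le x_e+2\nu.$$

With $\lambda=2\nu U_0$, the flow $(1-\lambda)x+\lambda x^\circ$ supports $(1-\lambda)\bar v$. For small $\nu$, these margins lie in $(1-\eta)\rho\mathcal K^G$.

The cost of this pair is at most $(1+\eta_0)\mathrm{opt}+\nu m^{O(1)}$, where the last polynomial does not depend on $\nu$. Since $\mathrm{opt}\le2(z^\star+1)$, the excess over $\mathrm{opt}$ is at most $\zeta/(2L)$ for small $\nu$. We have obtained an approximate solution. Multiplying the time of Lemma 3 by the $LN$ calls proves the theorem. □

For a dense network on $\nu$ nodes with a separate risk parameter for each arc and stage, the time is $\nu^{2+o(1)}\operatorname{poly}(\tau/\epsilon)$. The affine formulation of the same model has order $\nu^4\tau^2$ variables.

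## 6 Other Uncertainty Sets

We now ask how much of this compression survives for a general origin-symmetric convex body $\Xi\subseteq\mathbb R^n$, in two-stage problems. Let $d(\Xi)$ be the least $d$ such that some centered ellipsoid lies between $\Xi$ and $d\,\Xi$.

**Definition 5 (Distortion).** Consider a random matrix $G\in\mathbb R^{n\times r}$ and a random symmetric convex body $\Xi'\subseteq\mathbb R^r$, drawn independently of the instance. Let $z'$ be the optimal affine value when $(C,\Xi)$ is replaced by $(CG,\Xi')$. The pair has *distortion* $\kappa$ if every two-stage instance with at most $k$ constraints and a finite nominal optimum satisfies $z(1)\le z'\le z(\kappa)$ with probability at least $2/3$.

The lower bound below follows the quadratic-form method for ruling out linear dimension reduction [16, 17].

**Theorem 3.** *Let $k\ge n^2+1$. Distortion $2d(\Xi)$ is achievable with $r=O(\log k)$. Every pair of dimension $r$ has distortion at least $d(\Xi)/\sqrt r$.*

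*Proof.* For the upper bound, apply Proposition 3 with $\epsilon=1/3$ to the enclosing ellipsoid scaled by $3/2$.

For the lower bound, write $d=d(\Xi)$ and $\|q\|_\Xi=\max_{\xi\in\Xi}\langle q,\xi\rangle$. We claim that the compact sets

$$\operatorname{conv}\{pp^\intercal\mid\|p\|_\Xi=d\}\qquad\text{and}\qquad\operatorname{conv}\{qq^\intercal\mid\|q\|_\Xi\le1\}$$

intersect. Otherwise, strict separation gives a quadratic form whose values on $\{\|q\|_\Xi=1\}$ lie strictly between $d^{-2}$ and $1$. This contradicts the minimality of $d$.

By Carathéodory's theorem, $\sum_i\alpha_ip_ip_i^\intercal=\sum_j\beta_jq_jq_j^\intercal$ for two convex combinations of at most $k$ terms each, with $\|p_i\|_\Xi=d$ and $\|q_j\|_\Xi\le1$. Consider two instances without recourse:

$$\min\Big\{\sum_i\alpha_ix_i\ \Big|\ x_i\ge\langle p_i,\xi\rangle\ \ \forall i,\xi\Big\},\qquad\min\{x\mid x\ge\langle q_j,\xi\rangle\ \ \forall j,\xi\}.$$

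Some outcome of $(G,\Xi')$ succeeds on both. For the seminorm $\|q\|'=\|G^\intercal q\|_{\Xi'}$, this gives $\sum_i\alpha_i\|p_i\|'\ge d$ and $\max_j\|q_j\|'\le\kappa$. John's theorem provides a Euclidean seminorm with $|q|\le\|q\|'\le\sqrt r\,|q|$. Therefore

$$d^2\le r\sum_i\alpha_i|p_i|^2=r\sum_j\beta_j|q_j|^2\le r\kappa^2.\qquad\square$$

**Remark 1.** Budget sets $\{\|\xi\|_\infty\le1,\ \|\xi\|_1\le\Gamma\}$ admit a trade-off. Group the coordinates into blocks of size at most $s$. The block-ellipsoidal set $\{\|\xi_t\|\le\sqrt s\ \forall t,\ \sum_t\|\xi_t\|\le\Gamma\}$ lies between the budget set and its $\sqrt s$-fold enlargement. Proposition 3 then gives distortion $2\sqrt s$ with $r=O((n/s)\log(kn))$. The box and the $\ell_1$ ball have $d=\sqrt n$, so for them this trade-off is optimal up to a factor $O(\sqrt{\log k})$.

For the $\ell_1$ ball, looking at the instance is unlikely to help.

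**Proposition 4.** *Assume the Strong Exponential Time Hypothesis, in its randomized form for randomized algorithms. Fix $\kappa\ge1$ and $c>0$. For two-stage instances with $n^{1+o(1)}$ nonzeros and $\Xi$ the $\ell_1$ ball, no $O(n^{2-c})$-time algorithm computes a number in $[z(1),z(\kappa)]$.*

*Proof.* Under this hypothesis, the maximum inner product between two lists $(p_i)$ and $(q_j)$ of $n$ binary vectors of dimension $n^{o(1)}$ cannot be approximated within any constant in time $O(n^{2-c})$ [1]. Minimize a first-stage variable $x$ subject to $y(\xi)=\sum_j\xi_jq_j$ and $\langle p_i,y(\xi)\rangle\le x$ for all $i$. This instance has $n^{1+o(1)}$ nonzeros, and $z(\rho)=\rho\max_{i,j}\langle p_i,q_j\rangle$. □

## 7 Conclusion

Under block-ellipsoidal right-hand-side uncertainty, the performance of affine policies can be attained, up to a small change of radius, without computing an affine policy. Random bases of polylogarithmic size determine the margins, and the margins determine a compact nonlinear rule. For the network model (7), the resulting algorithm is almost linear in the input size at fixed accuracy and a fixed number of blocks. Section 6 shows that instance-independent compression of this kind requires nearly ellipsoidal geometry.

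The results are asymptotic. We have not optimized the constants or run experiments, and the network algorithm relies on an intricate data structure. The averaging argument does not cover integer decisions or uncertainty in $A$. Worst-case shipping costs are covered by Theorem 1, but an almost-linear algorithm for them remains open.
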